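# TWO USES OF 2-HOMOGENEITY: SGD LEARNS HARD ATTENTION AT POLYNOMIAL WIDTH, WITH LOGARITHMICALLY MANY MISTAKES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A normalization gain followed by a linear layer lets gradient methods select rare features from a random initialization. For ReLU networks this is known to beat kernel methods on arbitrary input distributions, but the guarantee needs exponential width. This work shows that for softmax attention, polynomial width suffices. Take one normalized attention layer with Gaussian query, key and value matrices, and train all weights by plain SGD. Suppose a stream of length-$d$ inputs is classified with margin $\gamma$ by some hard-attention layer whose score matrices have nuclear norm at most $B$. Then, for fixed head dimension, roughly $(d/\gamma)^{O(B^2)}$ heads ensure $O(B^2\ln(d/\gamma)/\gamma^2)$ mistakes. No distributional assumption is made, and no learner can improve this bound by more than a factor of order $\ln(1/\gamma)$. As a corollary, for fixed $k$, every $k$-bit parity or junta is learned under *every* input marginal in polynomial time from $O(\ln d)$ samples. Fully connected networks of any width can be forced into $\Omega(d)$ mistakes on the same problem.

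## 1 INTRODUCTION

Bach (2017) distinguishes two classes that a wide network might search: $\mathcal F_2$, which kernel methods reach, and $\mathcal F_1$, which can concentrate on a few rare features. Reaching $\mathcal F_1$ gives much better sample complexity. Proofs that gradient methods do so have relied on modified algorithms or convergence assumptions (Wei et al., 2018; Chizat & Bach, 2020), or on regimes where neurons barely rotate (Telgarsky, 2022).

The paper *The ubiquity of 2-homogeneity* (Anonymous; henceforth U2H) observes that modern architectures end in the product of a gain and a linear layer, and shows that this product performs the required selection. Its concrete result concerns shallow normalized ReLU networks. For *support-only $k$-parity*, meaning parity under an arbitrary marginal on the $d$-dimensional cube, it obtains test error $\widetilde O(dk^2/n)$ with exponential width and doubly exponential time. It asks whether these costs can be reduced without restricting the marginal. Transformers motivate U2H, but it gives no test error bound for them.

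The present work answers the question positively by passing to attention, and covers a much larger class than parities. The contributions are as follows.

1. **A second use of 2-homogeneity.** Attention logits are 2-homogeneous in the query and key matrices. As a result, every hard-attention head of bounded norm is only *polynomially* rare at Gaussian initialization (Lemma 4.3).
2. **An abstract guarantee for SGD.** Section 3 turns selection into a mistake bound with a constant step size. It assumes nothing about how most features move, and needs no uniform convergence.
3. **A near-optimal learning theorem for attention.** Section 4 combines the two, allows label noise, and proves an almost matching lower bound.

### 1.1 MAIN RESULT TEASER

**Why attention is cheap to select.** Shifting a Gaussian vector by $\lambda$ costs $e^{-\Theta(\lambda^2)}$ in probability. A ReLU neuron adds up its $d$ inputs, so a few of them dominate only when $\lambda\approx\sqrt d$, at cost $e^{-\Theta(d)}$. In an attention head, shifting both the query and the key matrix by $\lambda$ opens a logit gap of order $\lambda^2$. A gap of order $\ln d$ silences $d$ distractors, so the cost is $d^{-O(1)}$. The outer product of gain and linear layer then pays only the *logarithm* of this rarity in samples.

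**Theorem 1.1** (Informal simplification of Theorem 4.1 and Proposition 4.5). *Fix the head dimension, and let the embedding dimension be polynomial in $d$. Suppose a hard-attention layer with any number of heads, each with a score matrix of nuclear norm at most $B$, classifies a stream of $T$ examples with margin $\gamma$. Then SGD with $(d/\gamma)^{O(B^2)}\,\mathrm{polylog}(T)$ heads makes*
$$O\!\left(\frac{B^2\ln(d/\gamma)+\ln\ln T}{\gamma^2}\right)$$
*mistakes with high probability. For large $d$, every learner can be forced into $\Omega\big(B^2\ln d/(\gamma^2\ln(1/\gamma))\big)$ mistakes.*

**Concrete instantiation: support-only parity.** For fixed $k$ and constant test error, the comparison is as follows.

| | width | training time | samples |
|---|---|---|---|
| U2H (ReLU, gradient flow) | exponential | doubly exponential | $\widetilde O(d)$ |
| Corollary 4.4 (attention, SGD) | $d^{O(k)}$ | $O(\ln d)$ steps | $O(\ln d)$ |

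Kernel methods need $\Omega(d^k)$ samples to reach small squared loss, already under the uniform marginal (Kamath et al., 2020).

**Earlier work.** Edelman et al. (2022) showed that bounded-norm attention represents sparse functions and has capacity logarithmic in the context length. They left unexplained why training finds such functions. Existing analyses of training assume specific input distributions (Wang et al., 2024; Han & Ghoshdastidar, 2025) or work in a kernel regime (Fu et al., 2023; Deora et al., 2023). Other algorithms for learning attention are not gradient methods, and use uniform inputs (Chen & Li, 2024) or queries (Bhattamishra et al., 2026).

For ReLU networks, the parity results of Barak et al. (2022), Glasgow (2023) and Edelman et al. (2023) assume a uniform marginal. The last of these uses a deliberately sparse initialization so that width acts as parallel search; here the softmax supplies the sparsity. Barzilai (2026) gives a distribution-free separation from fixed features in running time, for a two-stage algorithm and a different class.

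That a squared parameterization imitates Winnow (Littlestone, 1988) is due to Amid & Warmuth (2020); see also Woodworth et al. (2020). The idea of controlling feature drift through a spread-out reference solution comes from U2H.

**Scope.** The results concern one layer with fixed token embeddings. Like U2H, they certify feature selection and merely tolerate feature movement. They do not decide whether the ReLU network of U2H can succeed at polynomial width.

## 2 PRELIMINARIES

**Architecture.** There are $m$ heads. Head $j$ has parameters $\theta_j$ and output $F(X;\theta_j)\in\mathbb R^r$, differentiable in $\theta_j$. Let $N:=mr$, and let $F(X;\boldsymbol\theta)\in\mathbb R^N$ be the concatenated output. The model has the form studied in U2H:
$$h(X;a,b,\boldsymbol\theta)=\langle a\odot b,\;F(X;\boldsymbol\theta)\rangle .\tag{1}$$
As there, the entries of $a(0)$ and $b(0)$ are independent and uniform on $\pm1/\sqrt N$. Section 3 allows any $F$ with $\|F\|_\infty\le A$, where $A\ge1$.

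In Section 4, an input $X=(e_0,\dots,e_d)$ is a list of unit vectors in $\mathbb R^D$, and $e_0$ is the query token. A head is a triple $\theta=(Q,K,V)$ of $r\times D$ matrices with independent $\mathcal N(0,1)$ initial entries, and
$$\mathrm{att}(X):=\sum_{i=0}^d\mathrm{softmax}_i\!\Big(\frac{\langle Qe_0,Ke_\cdot\rangle}{\sqrt r}\Big)e_i,\qquad F(X;\theta):=\mathrm{Norm}\big(V\,\mathrm{att}(X)\big).\tag{2}$$
Here $\mathrm{Norm}(z):=z/\sqrt{\kappa+\|z\|^2/r}$ is RMSNorm, applied to each head, with stabilizer $\kappa\in(0,1]$. Thus $b$ is the gain, $a$ is the output projection, and $A=\sqrt r$.

**SGD.** At step $t=0,\dots,T-1$, the model outputs $h_t$ on $X_t$ and receives $y_t\in\{\pm1\}$. It then takes a gradient step of size $\eta$ on $\ell(y_th_t)$ in *all* parameters. A *mistake* is a step with $y_th_t\le0$.

The loss is logistic, $\ell(s)=\ln(1+e^{-s})$, or hinge, $\ell(s)=(1-s)_+$ with $\ell'(1):=0$. Write $g_t:=-\ell'(y_th_t)\in[0,1]$. The number of mistakes is at most $2\sum_tg_t$.

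**Notation.** Put
$$\beta:=\mathrm{sgn}(a(0)\odot b(0)),\qquad u(t):=|a(t)\odot b(t)|,\qquad \mu_t:=\|u(t)\|_1,\qquad\tau_t:=\eta\sum_{s<t}g_s .$$
The current and initial signed features are
$$z_t:=y_t\,\beta\odot F(X_t;\boldsymbol\theta(t)),\qquad z_t^0:=y_t\,\beta\odot F(X_t;\boldsymbol\theta(0)).$$
Parameters carry the Euclidean norm, and $\|\cdot\|_*$ is the nuclear norm. Throughout, $T\ge3$, and $C$ denotes large absolute constants.

## 3 ABSTRACT, ARCHITECTURE-INDEPENDENT ANALYSIS

The statements in this section are deterministic, so they also hold for adaptively chosen examples.

### 3.1 STATEMENTS

Fix $G\ge2A$. Call $\theta$ *$G$-regular* if, for every input, every coordinate of $F$ has gradient norm at most $G$ on the unit ball around $\theta$. A *reference* is a vector $\bar p\in\mathbb R^N_{\ge0}$ with $\|\bar p\|_1\le1$, supported on the first coordinates of heads with $G$-regular $\theta_j(0)$.

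**Theorem 3.1** (Separable streams). *Let $\zeta:=2\ln T$ for the logistic loss. For the hinge loss let $\zeta:=1$ and allow $T=\infty$. Suppose a reference satisfies $\langle\bar p,z_t^0\rangle\ge\gamma>0$ for all $t$, and*
$$\eta\le\frac{\gamma}{8A^2},\qquad\|\bar p\|_\infty\le\frac{\gamma}{4G^2N^{3/4}},\qquad 3+2\zeta\Big(1+\frac{2\ln N}{\gamma}\Big)\le N^{1/4}.\tag{3}$$
*Then $\sum_{t<T}g_t\le 2\ln N/(\eta\gamma)$.*

**Theorem 3.2** (Arbitrary labels). *Use the logistic loss and $\eta=T^{-2/3}/A^2$. For every reference with $\|\bar p\|_\infty\le1/(6G^2T)$ and every $U\ge1$,*
$$\frac1T\sum_{t<T}\ell(y_th_t)\le\frac1T\sum_{t<T}\ell\big(U\langle\bar p,z_t^0\rangle\big)+\frac{3A^2U\ln(6NT)}{T^{1/3}}.$$

### 3.2 PROOF SKETCH

SGD updates $u$ multiplicatively. The average $\langle\bar p,\ln u\rangle$ therefore grows at rate about $\gamma$ in the clock $\tau_t$, while $\ln\mu_t$ grows much more slowly. Since no coordinate exceeds the total, $\tau_t$ cannot exceed $O(\ln N/\gamma)$. A head moves at a speed proportional to its share of $u$. Selected heads may travel far, but they are few, and a spread-out reference hardly notices them. The next lemma records these facts.

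**Lemma 3.3.** *Let $\eta A\le1/2$, and let $\bar p$ be a reference. Then $y_th_t=\langle u(t),z_t\rangle$, and*
$$\mu_{t+1}\le(1+\eta^2A^2g_t)\,\mu_t+2\eta g_t\,y_th_t,\tag{4}$$
$$\langle\bar p,\ln u(t+1)-\ln u(t)\rangle\ge2\eta g_t\big(\langle\bar p,z_t\rangle-\eta A^2\big),\tag{5}$$
$$|\langle\bar p,z_t-z_t^0\rangle|\le\|\bar p\|_\infty\,G^2\,\eta\sum_{s<t}g_s\mu_s.\tag{6}$$

## 4 NORMALIZED ATTENTION

### 4.1 RESTATEMENT OF THEOREM 1.1

A *hard-attention head* is a pair $(W,\nu)$ with $W\in\mathbb R^{D\times D}$ and $\nu\in\mathbb R^D$. It gives token $i$ the score $s_i:=e_0^{\mathsf T}We_i$. The *leaders* are the tokens with $s_i>\max_js_j-1$.

The head is *defined* on $X$ if its leaders are all the same vector, or are all orthogonal to $\nu$. In both cases $\langle\nu,e_i\rangle$ is the same for every leader, and this number is the head's output. In particular, a head is defined whenever one token wins by a unit gap.

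A *teacher of size $B\ge1$* is a finite sum $f$ of heads $(W_l,\nu_l)$ with
$$\mathrm{rank}(W_l)\le r,\qquad\|W_l\|_*\le B,\qquad\sum_l\|\nu_l\|\le1.$$
This is the attention analogue of the unit ball of $\mathcal F_1$. The number of teacher heads is unrestricted, and scores may depend on the content of the query.

For a finite set of inputs $\mathcal X$ and $\delta\in(0,1)$, define
$$m_0(\epsilon):=\Big(\frac{2dDr}{\kappa\epsilon}\Big)^{CB(B+\sqrt r)}\ln^C\!\Big(\frac{3|\mathcal X|T}{\delta}\Big).$$

**Theorem 4.1.** *Let $h$ be given by eqs. (1) and (2). Before initialization, fix $\mathcal X$ and a teacher $f$ of size $B$ that is defined on $\mathcal X$. Each of the following holds with probability at least $1-\delta$ over the initialization, simultaneously for all streams of $T$ examples from $\mathcal X\times\{\pm1\}$.*

1. *(**Mistake bound.**) Let $\gamma\in(0,1]$, $m\ge m_0(\gamma)$ and $\eta=\gamma/(64r)$. If $y_tf(X_t)\ge\gamma$ for all $t$, then*
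$$\sum_{t<T}g_t\le M:=\Big\lceil\frac{1024\,r\ln(mr)}{\gamma^2}\Big\rceil,$$
*so SGD makes at most $2M$ mistakes. For the hinge loss, $T$ may be deleted from $m_0$ and the stream may be infinite.*

2. *(**Label noise.**) Use the logistic loss, $m\ge m_0(1/T)$ and $\eta=T^{-2/3}/r$. For arbitrary labels and every $U\ge1$,*
$$\frac1T\sum_{t<T}\ell(y_th_t)\le\frac1T\sum_{t<T}\ell\big(y_tUf(X_t)\big)+\frac{CrU\ln m}{T^{1/3}}.$$

The examples need not be independent. For instance, they can be overlapping windows of a single text. When they are independent, test error bounds follow.

**Corollary 4.2.** *Draw $n\ge3$ i.i.d. examples from any distribution under which $f$ is defined and $yf(X)\ge\gamma$ almost surely. Use the parameters of part 1, with $|\mathcal X|=T=n$ in $m_0$.*

1. *With $\delta=1/n$, a uniformly random iterate of one pass of SGD has expected test error at most $(2M+1)/n$.*
2. *With the hinge loss and $n>M$, cycle through the data until the weights stop changing. With probability at least $1-2\delta$, this takes at most $M$ updates, and the final test error is at most $\big(M\ln(n+1)+\ln\frac1\delta\big)/(n-M)$.*

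### 4.2 HARD ATTENTION IS POLYNOMIALLY RARE

The key step writes any teacher as a reweighting of the initial distribution of a single head. Let $F_1$ denote the first coordinate of $F$.

**Lemma 4.3.** *Let $f$ be a teacher of size $B$ and let $\epsilon\in(0,1)$. Put*
$$L:=\ln\frac{22\,dDr}{\kappa\epsilon},\qquad R:=CB(B+\sqrt r)L.$$
*There are a constant $c_0\in[1/2,1]$ and a function $\varphi$ with $\mathbb E|\varphi(\theta)|\le1$ and $|\varphi|\le e^R$ such that*
$$\big|\mathbb E[\varphi(\theta)F_1(X;\theta)]-c_0f(X)\big|\le\epsilon$$
*wherever $f$ is defined. Every $\theta$ with $\varphi(\theta)\ne0$ is $e^R$-regular.*

The proof factors each $W_l$ into two balanced matrices and shifts $Q$ and $K$ along them. The teacher's scores then grow quadratically in the shift, while the Gaussian noise grows only linearly. The value matrix needs no rare event, because a linear reweighting recovers $\nu_l$ through the normalization.

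### 4.3 SUPPORT-ONLY PARITIES AND JUNTAS

Embed $x\in\{\pm1\}^d$ by adding position and symbol vectors. With orthonormal $\xi_0,\dots,\xi_d,\xi_+,\xi_-$ in $\mathbb R^{d+3}$, set $e_0:=\xi_0$ and $e_i:=(\xi_i+\xi_\pm)/\sqrt2$ according to the sign of $x_i$.

For $J\subseteq[d]$ with $|J|\le k$, define
$$W_J:=\xi_0\Big(3\xi_0+2\sqrt2\,\xi_++2\sqrt2\sum_{i\in J}\xi_i\Big)^{\mathsf T}.$$
This matrix has rank one and nuclear norm $\sqrt{17+8|J|}\le5\sqrt k$. The query token scores $3$. Token $i$ scores $4$ if $i\in J$ and $x_i=+1$, and at most $2$ otherwise. Hence the head $(W_J,\xi_0)$ is defined on the whole cube and computes
$$\mathrm{AND}_J(x):=\mathbf 1[x_i=-1\text{ for all }i\in J].$$

By Möbius inversion, any $\pm1$-valued function of $k$ bits is $\sum_Jc_J\mathrm{AND}_J$, where $J$ ranges over subsets of those bits and $|c_J|\le2^{|J|}$. Thus $\sum_J|c_J|\le3^k$. Dividing by $3^k$ gives a teacher with $B=5\sqrt k$ and $\gamma=3^{-k}$, and Corollary 4.2 yields the following.

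**Corollary 4.4.** *For every $k$-junta and every marginal on $\{\pm1\}^d$, one pass of SGD with $m=(3^kdr/\kappa)^{O(k+\sqrt{kr})}\,\mathrm{polylog}(n)$ heads has expected test error $O(9^kr\ln(m)/n)$ at a random iterate. For fixed $k,r,\kappa$, this is*
$$O\Big(\frac{\ln d+\ln\ln n}{n}\Big).$$

The dependence on $k$ is exponential, which general juntas require; the parity bound of U2H is polynomial in $k$.

Part 2 of Theorem 4.1 also covers *noisy* $k$-parity, for which the best known algorithms take time $d^{\Omega(k)}$ (Valiant, 2015). So an exponent $o(B^2)$ in that part would give a faster algorithm for this problem than any known.

### 4.4 LOWER BOUNDS

**Proposition 4.5** (All learners). *Let $s$ be a power of two, and let $d\ge2sk$. Put $B=5\sqrt k$ and $\gamma=1/(3\sqrt s)$. For every online learner there is a stream, classified with margin $\gamma$ by a teacher of size $B$, on which the expected number of mistakes is at least*
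$$\frac{ks}{2}\Big\lfloor\frac{\ln(d/k)}{\ln(2s)}\Big\rfloor .$$

For $d\ge(B/\gamma)^4$ this is $\Omega\big(B^2\ln d/(\gamma^2\ln(1/\gamma))\big)$. So for fixed $r$ and $\kappa$, SGD is optimal in $B$, $d$ and $\gamma$ together, up to the factor $\ln(1/\gamma)$.

Call a learner *rotation invariant* if the law of its predictions is unchanged when one orthogonal map is applied to all inputs. This includes SGD on any network with a fully connected, spherically initialized first layer, such as the ReLU model of U2H. The next statement is the classical argument of Ng (2004) and Warmuth & Vishwanathan (2005), adapted to parity.

**Proposition 4.6** (Fully connected networks). *Let $d\ge4$ be a power of two and $1\le k<d$. Every rotation invariant learner makes at least $d/12$ expected mistakes on some stream labeled by a $k$-parity.*

## A DEFERRED PROOFS FROM SECTION 3

*Proof of Lemma 3.3.* Suppose $b(t)=\beta\odot a(t)$, as holds at $t=0$. The SGD step multiplies both $a(t)$ and $b(t)$ coordinatewise by $1+\eta g_tz_t$. So the relation persists, $y_th_t=\langle u(t),z_t\rangle$, and
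$$u(t+1)=u(t)\odot(1+\eta g_tz_t)^2 .$$
Summing coordinates and using $g_t^2\le g_t$ gives eq. (4). Taking logarithms and using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives eq. (5).

For eq. (6), let $u_j\in\mathbb R^r$ be the block of head $j$, and put
$$P_j(t):=\eta G\sum_{s<t}g_s\|u_j(s)\|_1.$$
Consider a head with $G$-regular $\theta_j(0)$. While $\theta_j(s)$ lies in the unit ball around $\theta_j(0)$, its step has norm at most $\eta g_sG\|u_j(s)\|_1$. There are two cases.

- If $P_j(t)\le1$, induction gives $\|\theta_j(s)-\theta_j(0)\|\le P_j(s)$ for all $s\le t$. Each output of the head has then changed by at most $GP_j(t)$.
- If $P_j(t)>1$, each output has changed by at most $2A\le GP_j(t)$.

Since $\bar p$ uses at most one coordinate per head,
$$|\langle\bar p,z_t-z_t^0\rangle|\le\|\bar p\|_\infty G\sum_jP_j(t)=\|\bar p\|_\infty G^2\eta\sum_{s<t}g_s\mu_s.\qquad\square$$

*Proof of Theorem 3.1.* The margin assumption implies $\gamma\le A$, so $\eta\le\eta A\le1/8$ and Lemma 3.3 applies.

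First,
$$\sum_{s<t}g_s(y_sh_s)_+\le\zeta\sum_{s<t}g_s+1 .$$
For the hinge loss this holds because $g_s=0$ when $y_sh_s\ge1$. For the logistic loss, a step with $x:=y_sh_s>2\ln T$ contributes at most $xe^{-x}\le e^{-x/2}\le1/T$. Unrolling eq. (4) from $\mu_0=1$ therefore gives
$$\mu_t\le e^{\gamma\tau_t/8}\,(3+2\zeta\tau_t).\tag{7}$$

Put $\bar\tau:=2\ln N/\gamma$; eq. (3) implies $\bar\tau\le N^{1/4}$. Suppose for contradiction that there is a first $t\le T$ with $\tau_t>\bar\tau$. Then $\tau_t\le\bar\tau+1$.

For $s<t$, eqs. (3) and (7) give $\mu_s\le\sqrt N$. Hence eq. (6) gives
$$\langle\bar p,z_s\rangle\ge\gamma-\|\bar p\|_\infty G^2\bar\tau\sqrt N\ge\tfrac34\gamma .$$
Summing eq. (5), and recalling that every coordinate of $u(0)$ equals $1/N$,
$$\langle\bar p,\ln(Nu(t))\rangle\ge2\tau_t\big(\tfrac34\gamma-\tfrac18\gamma\big)=\tfrac54\gamma\tau_t .$$
On the other hand, each coordinate of $u(t)$ is at most $\mu_t$, and $\|\bar p\|_1\le1$. So eqs. (3) and (7) give
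$$\langle\bar p,\ln(Nu(t))\rangle\le\tfrac54\ln N+\tfrac18\gamma\tau_t .$$
Together these imply $\tau_t\le\frac{10}{9}\ln N/\gamma<\bar\tau$, a contradiction. $\square$

*Proof of Theorem 3.2.* Since $T\ge3$, we have $\eta A\le1/2$. For the logistic loss, $g_ty_th_t\le1/2$. Also $\eta^2A^2T\le1$ and $\eta T\le T^{1/3}$. Thus eqs. (4) and (6) give
$$\mu_t\le e(1+\eta T)\le6T^{1/3},\qquad|\langle\bar p,z_t-z_t^0\rangle|\le T^{-1/3}.$$

Let $\Phi_t:=\mu_t-U\langle\bar p,\ln u(t)\rangle$. By eqs. (4) and (5),
$$\Phi_{t+1}-\Phi_t\le2\eta g_t\langle u(t)-U\bar p,z_t\rangle+\eta^2A^2(\mu_t+2U).$$
By convexity of $\ell$,
$$\ell(y_th_t)-\ell(U\langle\bar p,z_t\rangle)\le-g_t\langle u(t)-U\bar p,z_t\rangle .$$
Sum over $t$ and use $\Phi_0-\Phi_T\le1+U\ln(6NT)$ to obtain
$$\frac1T\sum_{t<T}\big[\ell(y_th_t)-\ell(U\langle\bar p,z_t\rangle)\big]\le\frac{A^2(1+U\ln(6NT))}{2T^{1/3}}+\frac{3T^{1/3}+U}{T^{2/3}}.$$
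As $\ell$ is 1-Lipschitz, replacing $z_t$ by $z_t^0$ costs at most $UT^{-1/3}$. The total is at most $(A^2U\ln(6NT)+5U)/T^{1/3}$, and $5\le2\ln(6NT)$. $\square$

## B DEFERRED PROOFS FROM SECTION 4

*Proof of Lemma 4.3.* It suffices to treat a single head $(W,\nu)$ with $\|\nu\|=1$, using a constant $c_0$ that does not depend on the head. The general case follows by summing the resulting functions $\varphi$ with weights $\|\nu_l\|$.

**Step 1: the shift.** By the singular value decomposition, $W=\bar Q^{\mathsf T}\bar K$ with $\bar Q,\bar K\in\mathbb R^{r\times D}$ and
$$\|\bar Q\|_F^2=\|\bar K\|_F^2=\|W\|_*\le B.$$
Put $\lambda^2:=256(B+\sqrt r)L$. Let $\mathbb P'$, with expectation $\mathbb E'$, be the law of
$$(Q,K,V)=(\lambda\bar Q+Z,\ \lambda\bar K+Z',\ V),$$
where $Z,Z',V$ are independent standard Gaussian matrices. Its density with respect to the initial law is
$$\rho=\exp\big(\lambda\langle\bar Q,Q\rangle+\lambda\langle\bar K,K\rangle-\lambda^2\|W\|_*\big).$$

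**Step 2: shifted heads attend to the leaders.** Fix an input $X$ on which the head is defined. Under $\mathbb P'$,
$$\langle Qe_0,Ke_i\rangle=\lambda^2s_i+\lambda\langle Ze_0,\bar Ke_i\rangle+\langle Qe_0,Z'e_i\rangle .$$
The second term is a centered Gaussian with variance at most $\lambda^2B$. Given $Z$, the third is a centered Gaussian with variance $\|Qe_0\|^2$. Moreover, $\|Qe_0\|\le\lambda\sqrt B+\sqrt r+\sqrt{2L}$ except with probability $e^{-L}$.

By a union bound, except with probability $(4d+5)e^{-L}$, for every $i$ the last two terms have total magnitude at most
$$\sqrt{2L}\,\big(2\lambda\sqrt B+\sqrt r+\sqrt{2L}\big)\le\Big(\frac{2\sqrt2}{16}+\frac4{256}\Big)\lambda^2\le\frac{\lambda^2}{4}.$$
On this event, the logit of each non-leader is at least $\lambda^2/(2\sqrt r)\ge L$ below that of a top-scoring token. The non-leaders thus receive total attention at most $de^{-L}$.

Let $\bar e$ be the average of the leaders under the attention weights, renormalized to sum to one. Since $\|\mathrm{att}(X)-\bar e\|$ is at most twice the attention on non-leaders,
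$$\mathbb E'\|\mathrm{att}(X)-\bar e\|\le2de^{-L}+2(4d+5)e^{-L}\le20\,de^{-L}.\tag{8}$$

**Step 3: reading the value.** Let $v$ be the first row of $V$. The vector $\bar e$ depends only on $(Q,K)$, so it is independent of $V$. Condition on it, and consider the two ways the head can be defined.

- If the leaders are orthogonal to $\nu$, so is $\bar e$. Then $\langle v,\nu\rangle$ is centered and independent of $V\bar e$, and $f(X)=0$.
- Otherwise $\bar e$ is the common leader, a unit vector. Write $\nu=f(X)\bar e+\nu^\perp$. Then $\langle v,\nu^\perp\rangle$ is centered and independent of $\chi:=V\bar e\sim\mathcal N(0,I_r)$.

In both cases,
$$\mathbb E'\big[\langle v,\nu\rangle\,\mathrm{Norm}(V\bar e)_1\big]=c_0f(X),\qquad c_0:=\mathbb E\frac{\chi_1^2}{\sqrt{\kappa+Y}}=\mathbb E\frac{Y}{\sqrt{\kappa+Y}},$$
where $\chi\sim\mathcal N(0,I_r)$ and $Y:=\|\chi\|^2/r$. Clearly $c_0\le\mathbb E\sqrt Y\le1$. Jensen's inequality under the probability measure with density $Y$ gives
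$$c_0\ge(\kappa+\mathbb EY^2)^{-1/2}=(\kappa+1+2/r)^{-1/2}\ge\tfrac12 .$$

The Jacobian of $\mathrm{Norm}$ has operator norm at most $\kappa^{-1/2}$. Applying Cauchy–Schwarz over $V$, and then eq. (8),
$$\big|\mathbb E'[\langle v,\nu\rangle F_1(X;\theta)]-c_0f(X)\big|\le20\,d\sqrt{r/\kappa}\;e^{-L}.\tag{9}$$

**Step 4: truncation.** Put $\Theta^2:=(3rD+2\lambda^2B)e^{2L}$, and define
$$\mathcal E:=\{\rho\le e^{2\lambda^2B},\ \|\theta\|\le\Theta\},\qquad\varphi:=\langle v,\nu\rangle\,\rho\,\mathbf 1_{\mathcal E}.$$
This function does not depend on $X$. It satisfies
$$\mathbb E|\varphi|\le\mathbb E'|\langle v,\nu\rangle|\le1,\qquad|\varphi|\le\Theta e^{2\lambda^2B}\le e^R.$$

Under $\mathbb P'$, the variable $\ln\rho$ is Gaussian with mean at most $\lambda^2B$ and variance at most $2\lambda^2B$. Also $\mathbb E'\|\theta\|^2\le3rD+2\lambda^2B$. The Gaussian tail bound and Markov's inequality give
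$$\mathbb P'(\mathcal E^c)\le e^{-\lambda^2B/4}+e^{-2L}\le2e^{-2L}.$$
Since $|F_1|\le\sqrt r$, Cauchy–Schwarz shows that $\mathbb E[\varphi F_1]=\mathbb E'[\langle v,\nu\rangle F_1\mathbf 1_{\mathcal E}]$ differs from the expectation in eq. (9) by at most $\sqrt{2r}\,e^{-L}$. The total error is at most $22\,d\sqrt{r/\kappa}\,e^{-L}\le\epsilon$.

**Step 5: regularity.** Consider a unit direction at a point with $\|\theta\|\le\Theta+1$. Each logit has derivative at most $\Theta+1$ in magnitude. So the derivative of $\mathrm{att}(X)$ has norm at most $2(\Theta+1)$, and that of $F$ has norm at most
$$\kappa^{-1/2}\big(1+2(\Theta+1)^2\big)\le e^R.\qquad\square$$

The next lemma passes to finite width.

**Lemma B.1.** *In the setting of Lemma 4.3, let $f$ be defined on a finite set $\mathcal X$, let $G:=e^R$, and let $m\ge2re^{2R}\epsilon^{-2}\ln(3|\mathcal X|/\delta)$. With probability at least $1-\delta$, there is a reference $\bar p$ with $\|\bar p\|_\infty\le e^R/m$ and*
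$$\Big|\langle\bar p,\beta\odot F(X;\boldsymbol\theta(0))\rangle-\frac{c_0}2f(X)\Big|\le2\epsilon\qquad\text{for all }X\in\mathcal X .$$

*Proof.* Let $\beta_j$ be the sign attached to the first coordinate of head $j$. Give that coordinate the weight $(\beta_j\varphi(\theta_j(0)))_+/m$, and give all other coordinates weight zero. The signs are uniform and independent of the heads.

The norm $\|\bar p\|_1$ is an average of $m$ independent variables in $[0,e^R]$ with mean at most $1/2$. By Hoeffding's inequality, it exceeds $1$ with probability at most $\exp(-m/(2e^{2R}))\le\delta/3$.

The inner product in the statement is an average of $m$ independent variables bounded by $\sqrt r\,e^R$, with mean $\frac12\mathbb E[\varphi F_1]$. It deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-m\epsilon^2/(2re^{2R}))\le2\delta/(3|\mathcal X|)$. A union bound and Lemma 4.3 finish the proof. $\square$

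*Proof of Theorem 4.1.* For part 1, apply Lemma B.1 with $\epsilon=\gamma/16$. On every stream with $y_tf(X_t)\ge\gamma$,
$$\langle\bar p,z_t^0\rangle\ge\gamma/4-\gamma/8=\gamma/8 .$$
Now apply Theorem 3.1 with margin $\gamma/8$ and $A^2=r$. The first condition in eq. (3) holds by the choice of $\eta$. The second holds once $N^{1/4}\ge32re^{3R}/\gamma$. Because $\ln N\le8N^{1/8}$, the third holds once $N^{1/8}\ge C\zeta/\gamma$. These requirements, and that of Lemma B.1, follow from $m\ge m_0(\gamma)$. The conclusion is $\sum_tg_t\le16\ln N/(\eta\gamma)\le M$.

For part 2, apply Lemma B.1 with $\epsilon=1/T$. The bound $m\ge m_0(1/T)$ also ensures $e^R/m\le1/(6G^2T)$. Apply Theorem 3.2 with $U':=2U/c_0\le4U$ in place of $U$. Finally, use $|U'\langle\bar p,z_t^0\rangle-y_tUf(X_t)|\le8U/T$ and $\ln(6NT)\le C\ln m$. $\square$

*Proof of Corollary 4.2.* Condition on the sample, which is independent of the initialization, and let $\mathcal X$ be its set of inputs.

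For part 1, iterate $t$ is independent of example $t$. So the expected test errors of the $n$ iterates sum to the expected number of mistakes, which is at most $2M+n\delta$.

Part 2 is the compression argument of Littlestone & Warmuth (1986). For the hinge loss, $g_t\in\{0,1\}$. So with probability at least $1-\delta$ there are at most $M$ steps with $g_t=1$, after which every training margin is at least $1$. Given the initialization, the final model is determined by the ordered list of examples used in these steps.

There are at most $(n+1)^M$ index lists of length at most $M$. For a fixed list, the resulting model is independent of the remaining examples, of which there are at least $n-M$. The probability that it has test error above $\epsilon$ and yet classifies all of them correctly is at most $e^{-\epsilon(n-M)}$. A union bound over the lists gives the claim. $\square$

*Proof of Proposition 4.5.* Let $H$ be an $s\times s$ Hadamard matrix, and let $\mathcal C$ consist of its columns and their negatives. For any $y\in\{\pm1\}^s$,
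$$y/\sqrt s=Hc,\qquad c:=H^{\mathsf T}y/s^{3/2},\qquad\|c\|_1\le\sqrt s\,\|c\|_2=1.$$
Hence $y/\sqrt s$ is the mean of some distribution on $\mathcal C$.

Put $q:=\lfloor\ln(d/k)/\ln(2s)\rfloor$. Index $k(2s)^q\le d$ of the bit positions by pairs $(i,\pi)\in[k]\times\mathcal C^q$, and fix the remaining bits to $-1$. For each $(i,l,j)\in[k]\times[q]\times[s]$, define an input $x^{ilj}$ whose bit at $(i',\pi)$ equals $-\pi_l(j)$ if $i'=i$, and $-1$ otherwise.

Let $(y_{ilj})$ be arbitrary labels. For each $i$, draw $\pi^i\in\mathcal C^q$ so that $\mathbb E\,\pi^i_l(j)=y_{ilj}/\sqrt s$ for all $l$ and $j$. Let $J:=\{(i,\pi^i):i\in[k]\}$. By construction,
$$2\,\mathrm{AND}_J(x^{ilj})-1=\pi^i_l(j).$$
Therefore $f:=\frac23\mathbb E\,\mathrm{AND}_J-\frac13\mathrm{AND}_\emptyset$ is a teacher of size $5\sqrt k$ with $f(x^{ilj})=\gamma\,y_{ilj}$.

Every labeling of these $kqs$ inputs is thus realized with margin $\gamma$. On uniformly random labels, any learner makes at least $kqs/2$ expected mistakes. $\square$

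*Proof of Proposition 4.6.* The columns of the $d\times d$ Sylvester–Hadamard matrix are the characters of $\mathbb F_2^{\log_2d}$. Choose $k$ columns whose product is a nonconstant character. This is possible: if the product is constant, exchange one chosen column for an unused one. The corresponding parity labels exactly half of the rows $+1$.

Present the rows in uniformly random order. The rows are orthogonal and have equal norms, so any two orders differ by an orthogonal map. By rotation invariance, the law of each prediction, given the entire order, depends only on the earlier labels. In each of the first $d/4$ rounds, both labels have conditional probability at least $1/3$ given the earlier labels. The expected number of mistakes is therefore at least $d/12$, and some fixed order attains this. $\square$
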